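# A Converse Theorem and Order-Optimal Tubes for Constraint Tightening in Nonlinear Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint tightening in nonlinear stochastic model predictive control usually presupposes a contracting incremental Lyapunov function. This paper shows that small tubes are impossible without one. We consider systems with bounded second derivatives under bounded, centred, state- and input-dependent disturbances of size $\sigma$ that excite every direction. Suppose that, at a single noise level, some controller tracks every nominal trajectory in a compact set with root-mean-square error below $c\sigma^{2/3}$, or within $c\sigma^{1/2}$ at a sufficiently high conditional probability. Then such a function exists, and it uses no preview of the trajectory if the controller uses none. Both exponents are sharp. For the larger class of systems that can be made exponentially input-to-state stable with a square-root gain, we determine the order of the smallest tubes over all causal controllers with preview. For finite moments above the second, this order is given by a scalar fixed-point condition on the linearization. The same holds for the second moment up to a logarithmic factor.

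*Keywords:* Predictive control, Stochastic control, Nonlinear control, Converse Lyapunov theorems

## 1. Introduction

Tube-based model predictive control (MPC) plans a nominal trajectory and backs off from the constraints by the radius of a tube around it. For nonlinear systems, Köhler et al. (2021) obtain this radius from an incremental Lyapunov function (ILF) at little more than the cost of nominal MPC. Schlüter and Allgöwer (2019) carry the method over to stochastic MPC, with state- and input-dependent disturbances and chance constraints conditioned on the current state. They point out that their scheme needs only the existence of an ILF and a few scalar parameters.

This existence assumption therefore limits the scope of the method, which raises two questions. Could a better controller obtain comparably small tubes without an ILF, by using memory, randomization, the permitted violations, or the zero mean of the noise? And how small can a tube be when there is no contracting ILF?

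We study both questions for smooth systems under bounded, centred noise of size $\sigma$ that excites every direction.

Theorem 1 answers the first question negatively. Either there is a contracting ILF, possibly with preview, and the smallest tubes have order $\sigma$; or every controller needs a conditional chance tube of order at least $\sigma^{1/2}$ and a root-mean-square tube of order at least $\sigma^{2/3}$. No controllability is assumed.

Theorem 2 answers the second question for systems that are stabilizable with a square-root gain, a class that includes the unicycle. The nonlinearity then acts like an additional actuator whose strength equals the tube radius. Linear design with this fictitious actuator gives the optimal order of the moment tubes among all nonlinear controllers, up to a factor $\log^{1/4}(1/\sigma)$ for the second moment.

### Related work

That contraction is *sufficient* for small stochastic tubes is well established (Pham et al., 2009; Köhler and Zeilinger, 2024; Liu et al., 2025). Köhler et al. (2020) construct ILFs from the linearization. Converse results such as those of Angeli (2002) and Vaidya and Elia (2016) start from convergence of trajectories. We assume only a bounded tube at one noise level.

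For linear systems, Blanchini (1994) constructs Lyapunov functions as gauges of contractive sets. Alves Lima et al. (2025) characterize switched stabilizability by minimizing over switching histories. Lemma 1 uses both ideas.

The closest precedent lies in shadowing theory. Pilyugin and Tikhomirov (2010) prove that Lipschitz shadowing implies structural stability, and Tikhomirov (2015) extends this to Hölder exponents above $1/2$. Our threshold $1/2$ is a controlled, chance-constrained analogue, and we borrow the idea of absorbing the Taylor remainder into the disturbance. Those arguments choose the disturbance adversarially, which a mean-square hypothesis does not permit. To our knowledge, the mean-square converse and the fixed-point characterization are new.

We also use second-order openness arguments (Agrachev and Sachkov, 2004, Ch. 20), the response parametrization of system level synthesis (Anderson et al., 2019), and the two-layer architecture of Mayne et al. (2011). A cube-root balance similar to ours is known for transaction costs (Rogers, 2004).

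### Notation

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Positive constants $c,C$ may change from line to line. They do not depend on $\sigma$, time or the nominal trajectory, and $C_q$ may also depend on $q$. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $X_j\in\mathbb R^l$ be martingale differences with $|X_j|\le b_j$, for constants satisfying $\sum_j b_j^2\le b^2$. The inequality of Azuma (1967), applied to each coordinate, gives
$$\mathbb P\Big[\big|\textstyle\sum_jX_j\big|>tb\Big]\le 2l\,e^{-t^2/(2l)}.\tag{1}$$

## 2. Preliminaries

### 2.1 Problem setup

Consider
$$x_{k+1}=f(x_k,u_k)+d_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\tag{2}$$
where $f$ is $C^2$ and its Jacobian is Lipschitz in operator norm with constant $M>0$. Given the past, $d_k$ has a law that depends measurably on $(x_k,u_k)$. We write $\mathbb P_k,\mathbb E_k$ for conditioning on the states and inputs up to time $k$.

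**Assumption 1.** There are $p\in(1/2,1)$ and $\gamma,\sigma>0$ such that, for every $(x,u)$ and every unit vector $\lambda$,
$$\mathbb E\,d=0,\qquad |d|\le\sigma\ \text{ a.s.},\qquad \mathbb P[\lambda^\top d\ge\gamma\sigma]>1-p .$$

For example, uniform noise on a ball satisfies this for every $p>1/2$ with a suitable $\gamma$. Asymptotic statements refer to any family of such laws with $\sigma\to0$ and $p,\gamma$ fixed. Since $\mathbb E|\lambda^\top d|=2\mathbb E(\lambda^\top d)_+$, we have
$$\mathbb E|\lambda^\top d|\ge\mu:=2(1-p)\gamma\sigma,\qquad \mathbb E[dd^\top]\succeq\mu^2I.\tag{3}$$

Fix a nonempty compact set $\mathcal Z\subset\mathbb R^{n+m}$. A *plan* is a sequence $\zeta_k=(z_k,v_k)\in\mathcal Z$, $k\ge0$, with $z_{k+1}=f(z_k,v_k)$. Its shift by one step is $\zeta^+$. We assume that every point of $\mathcal Z$ starts a plan.

A *controller* is given a plan and starts at $x_0=z_0$. It chooses $u_k$ as a Borel function of $x_0,\dots,x_k$ and an independent random seed. This function may depend on the whole plan. If it depends only on $\zeta_0,\dots,\zeta_k$, the controller is *preview-free*.

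Put $e_k=x_k-z_k$, $\delta_k=(x_k,u_k)-\zeta_k$ and $G_k=[A_k\ B_k]=Df(\zeta_k)$. Then
$$e_{k+1}=G_k\delta_k+a_k+d_k,\qquad |a_k|\le\tfrac M2|\delta_k|^2.\tag{4}$$

**Definition 1.** A controller has a *chance tube* of radius $r>0$ if, for all plans and all $k$,
$$\mathbb P[|\delta_0|\le r]\ge p,\qquad \mathbb P_k[|\delta_{k+1}|\le r]\ge p\quad\text{a.s.}$$
For $2\le q\le\infty$, it has a *$q$-tube* of radius $r$ if $\|\delta_k\|_q\le r$ for all plans and all $k$. The infima of these radii over all controllers are $r_{\rm c}(\sigma)$ and $r_q(\sigma)$.

Chance tubes correspond to the chance constraints of Schlüter and Allgöwer (2019). Likewise, $\infty$-tubes correspond to hard constraints and $2$-tubes to quadratic costs. Clearly $r_{\rm c}\le r_\infty$, and (3) gives $\mu\le r_2\le r_q\le r_\infty$.

### 2.2 Local incremental stabilizability

**Definition 2.** An *ILF with rate* $\rho>0$ consists of a function $V(x,\zeta)$ continuous in $x$, a feedback $\kappa(x,\zeta)$ Borel in $x$, and constants $c_l,c_u,\kappa_{\max},\delta_{\rm loc}>0$. For all $x$ and all plans,
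$$c_l|x-z_0|^2\le V(x,\zeta)\le c_u|x-z_0|^2 ,$$
and whenever $V(x,\zeta)\le\delta_{\rm loc}$,
$$|\kappa(x,\zeta)-v_0|^2\le\kappa_{\max}V(x,\zeta),\qquad V\big(f(x,\kappa(x,\zeta)),\zeta^+\big)\le\rho^2V(x,\zeta).$$
The ILF is *preview-free* if $V$ and $\kappa$ depend on $\zeta$ only through $\zeta_0$. The infimum of the rates of all ILFs is denoted by $\rho_*$.

A preview-free ILF with rate $\rho<1$ satisfies the incremental stabilizability assumption of Köhler et al. (2021) and of Schlüter and Allgöwer (2019, Ass. 2) on $\mathcal Z$.

### 2.3 Square-root stabilizability

The following weaker property is needed only for our upper bounds.

**Assumption 2.** There are $K,\bar w>0$, $\theta\in(0,1)$ and a deterministic controller $\pi^\circ$ with the following property. For every plan, and every sequence with $|w_k|\le\bar w$ in place of $d_k$,
$$|\delta_k|^2\le K\sum_{j<k}\theta^{k-1-j}|w_j|.\tag{5}$$

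Let $F_L(x,\mathbf u)$ denote the undisturbed state after $L$ steps with input sequence $\mathbf u$.

**Proposition 1.** Assumption 2 holds in each of the following cases.

(a) $\rho_*<1$. In this case (5) holds even with $|\delta_k|$ in place of $|\delta_k|^2$.

(b) $\partial_xf$ is invertible on $\mathcal Z$, and there is $L_0$ with the following property. At the initial segment of each plan, for every $\lambda\ne0$ with $\lambda^\top\partial_{\mathbf u}F_{L_0}=0$, there is $\mathbf h$ such that
$$\partial_{\mathbf u}F_{L_0}\,\mathbf h=0,\qquad \lambda^\top\partial^2_{\mathbf u}F_{L_0}[\mathbf h,\mathbf h]>0 .$$

*Proof.* Throughout, $\bar w$ is taken small enough that all trajectories stay near the plan.

I. *Case (a):* Take an ILF with rate $\rho<1$, and $L$ with $\sqrt{c_u/c_l}\,\rho^L\le1/2$. At each time $t\in L\mathbb N$, simulate $\kappa$ for $L$ undisturbed steps and apply the resulting inputs. For $t\le k<t+L$, local Lipschitz continuity gives
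$$|e_{t+L}|\le\tfrac12|e_t|+C\sum_{j=t}^{t+L-1}|w_j|,\qquad |\delta_k|\le C|e_t|+C\sum_{j=t}^{k-1}|w_j|.$$
This proves the stronger estimate with $\theta=2^{-1/L}$. It implies (5), because $|\delta_k|\le1$ for small $\bar w$.

II. *Positive directions in case (b):* Let $L=(n+1)L_0$, $F=F_L$ and $H=\partial_{\mathbf u}F$. Suppose that $\lambda^\top H=0$ along a plan, with $|\lambda|=1$. The vectors $\lambda_L=\lambda$, $\lambda_k=A_k^\top\lambda_{k+1}$ are nonzero and satisfy $\lambda_{k+1}^\top B_k=0$. By the chain rule,
$$\lambda^\top\partial_{\mathbf u}^2F[\mathbf h,\mathbf h]=\sum_{k<L}\lambda_{k+1}^\top D^2f(\zeta_k)[\dot\delta_k,\dot\delta_k],$$
where $\dot\delta_k$ is the linearized state and input variation caused by $\mathbf h$.

Apply the hypothesis to each of the $n+1$ consecutive blocks of length $L_0$. Each resulting variation $\dot\delta$ vanishes outside its own block. Hence the quadratic form is positive definite on a subspace of dimension $n+1$.

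The maximum of $|H^\top\lambda|$ and the $(n+1)$-th largest eigenvalue of this form is therefore positive for all plans and all unit $\lambda$. By continuity and compactness, it is at least some $c_0>0$ on a compact neighbourhood of all plan segments. The kernel of $H$ has codimension at most $n$. Thus, on that neighbourhood, either $|H^\top\lambda|\ge c_0$, or some unit vector $\mathbf h\in\ker H$ satisfies $\lambda^\top\partial^2_{\mathbf u}F[\mathbf h,\mathbf h]\ge c_0$.

III. *Returning to the plan:* Write $z_L-F(x,\mathbf u)=s\lambda$ with $s>0$ and $|\lambda|=1$. Change $\mathbf u$ by $\tau sH^\top\lambda$ in the first alternative, and by $\sqrt{2\tau s}\,\mathbf h$ in the second. Then $F$ changes by $\tau s(g+o(1))$, uniformly as $s\to0$, where $g=HH^\top\lambda$ or $g=\partial^2_{\mathbf u}F[\mathbf h,\mathbf h]$, respectively.

In both cases $\lambda^\top g\ge c$ and $|g|\le C$. For a fixed small $\tau$ and all small $s$, the residual therefore shrinks by a fixed factor, using a step of length at most $C\sqrt s$. Start from $x=z_0+e$ and the planned inputs, and iterate. The steps form a geometric series and stay in the neighbourhood for small $e$. In the limit we obtain inputs within $C\sqrt{|e|}$ of the planned ones with $F(x,\mathbf u)=z_L$.

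IV. *The controller in case (b):* Every $L$ steps, apply the returning input sequence closest to the planned one, breaking ties lexicographically. The error at the end of a block is at most $C$ times the sum of $|w_j|$ over that block. Hence $|\delta_k|^2\le C\sum_{k-2L\le j<k}|w_j|$, which implies (5). $\square$

## 3. Tubes for Stochastic Model Predictive Control

Section 3.1 states the converse theorem, and Section 3.2 the optimal tube sizes. Section 3.3 applies them to MPC. The proofs are given in Section 3.4.

### 3.1 Necessity of incremental stabilizability

**Theorem 1.** Let Assumption 1 hold for one value of $\sigma$, and consider any controller.

(a) If it has a chance tube of radius $r$ with $Mr^2<2\gamma\sigma$, then there is an ILF with any rate
$$\rho>1-\frac{\gamma\sigma}{r}+\frac{Mr}2 .$$

(b) If it has a $2$-tube of radius $r$ with $61Mr^3<\mu^2$, then there is an ILF with any rate
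$$\rho>1-\frac{\mu^2}{122r^2}+\frac{Mr}2 .$$

(c) If it has a $2$-tube of radius $r$, then there is an ILF with any rate $\rho>1+2Mr^2/\mu$.

In (a) and (b), the rate can be taken below one. If the controller is preview-free, the ILF can be chosen preview-free.

**Corollary 1.** Let Assumption 1 hold. If $\rho_*<1$, then $r_{\rm c}\asymp r_2\asymp r_\infty\asymp\sigma$ as $\sigma\to0$. If $\rho_*\ge1$, then for every $\sigma$,
$$r_{\rm c}\ge\Big(\frac{2\gamma\sigma}{M}\Big)^{1/2},\qquad r_2\ge\max\Big\{\Big(\frac{\mu^2}{61M}\Big)^{1/3},\ \Big(\frac{(\rho_*-1)\mu}{2M}\Big)^{1/2}\Big\}.\tag{6}$$

Section 4 shows that these exponents are attained.

### 3.2 Optimal tube size

Add a fictitious input of strength $r>0$ to the linearization along a plan. A *response* is a family of stacked matrices $\Phi_{k,j}=(\Phi^x_{k,j},\Phi^u_{k,j},\Phi^b_{k,j})$, $1\le j\le k$, with
$$\Phi^x_{j,j}=I,\qquad \Phi^x_{k+1,j}=A_k\Phi^x_{k,j}+B_k\Phi^u_{k,j}+r\,\Phi^b_{k,j}.\tag{7}$$
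Define
$$\Gamma(r)=\sup_{\zeta}\ \inf_{\Phi}\ \sup_k\Big(\sum_{j=1}^k\|\Phi_{k,j}\|_F^2\Big)^{1/2},\qquad \hat r(\sigma)=\inf\{r>0:\ \sigma\,\Gamma(r)\le r\}.\tag{8}$$
For each plan, the inner problem is convex. It involves neither the noise law nor the second derivatives of $f$.

The function $\Gamma$ is nonincreasing and at least one. Choosing $\Phi^u=0$ and $\Phi^b_{j,j}=-A_j/r$, with all later terms zero, gives $\Gamma(r)\le C(1+1/r)$. Hence $\sigma\le\hat r\le C\sqrt\sigma$ for $\sigma\le1$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\sigma\to0$.

(a) For every fixed $2<q<\infty$, we have $r_q\asymp\hat r$. For the second moment,
$$c\,\hat r\,\log^{-1/4}(1/\sigma)\le r_2\le C\hat r .$$
The lower bounds do not require Assumption 2.

(b) A single controller has $q$-tubes of radius $C_q\hat r$ for all $2\le q<\infty$, and an $\infty$-tube of radius $C(\sqrt\sigma+\hat r\log(1/\sigma))$.

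(c) If $\rho_*\ge1$, then $r_{\rm c}\asymp r_\infty\asymp\sqrt\sigma$.

In three cases, the best ILF rate alone determines all orders.

**Corollary 2.** Under Assumptions 1 and 2, the smallest radii have the following orders. In each row, one controller attains both.

| Case | $r_{\rm c}$ and $r_\infty$ | $r_q$, $2\le q<\infty$ |
|---|---|---|
| $\rho_*<1$ | $\sigma$ | $\sigma$ |
| $\rho_*=1$, attained by an ILF | $\sigma^{1/2}$ | $\sigma^{2/3}$ |
| $\rho_*>1$ | $\sigma^{1/2}$ | $\sigma^{1/2}$ |

If $\rho_*=1$ is not attained, Theorem 2 still applies, and further exponents occur (Proposition 3).

### 3.3 Resulting MPC scheme

Consider hard constraints $g_i(x_t,u_t)\le0$ and chance constraints $\mathbb P_t[h_j(x_{t+1},u_{t+1})\le0]\ge p$, with all $g_i,h_j$ scaled to be $1$-Lipschitz. Let $f(0,0)=0$ and $0\in\mathcal Z$, and let $\ell$ be continuous and positive definite. Starting from $z_0=x_0$, solve at each time $t$
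$$\begin{aligned}\min\ &\sum_{k=0}^{N-1}\ell(z_{k|t},v_{k|t})\\ \text{s.t. }\ &z_{0|t}=z_t,\quad z_{k+1|t}=f(z_{k|t},v_{k|t}),\quad z_{N|t}=0,\\ &(z_{k|t},v_{k|t})\in\mathcal Z,\quad g_i(z_{k|t},v_{k|t})+s\le0,\quad h_j(z_{k|t},v_{k|t})+s\le0,\end{aligned}\tag{9}$$
for $k=0,\dots,N-1$. Set $v_t=v^*_{0|t}$ and $z_{t+1}=f(z_t,v_t)$. This plan does not depend on the noise, so it is available for preview. The plant input is generated by a tube controller that tracks it.

**Proposition 2.** Let the controller have an $\infty$-tube of radius $s$ and a $2$-tube of radius $r$. Suppose that $g_i(0),h_j(0)\le-s$ and that (9) is feasible at $t=0$. Then (9) is recursively feasible, all constraints hold, and $\limsup_t\mathbb E|(x_t,u_t)|^2\le r^2$.

Under Assumptions 1 and 2, Theorem 2 and Corollary 2 supply $s$ and $r$ independently of $N$.

Conversely, let $\rho_*\ge1$ and $s<\sqrt{2\gamma\sigma/M}$. By (6), there is a plan around which no controller keeps a chance tube of radius $s$. That plan satisfies the $1$-Lipschitz constraints $|(x,u)-\zeta_k|-s\le0$ with margin $s$. Thus no smaller order of backoff is valid for all plans and all such time-varying constraints.

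### 3.4 Theoretical analysis

The proof of Theorem 1 turns the distribution of the closed loop into a family of convex sets. The following lemma turns these sets into an ILF.

**Lemma 1.** Suppose that for each plan and each $k\ge0$ there is a seminorm $\psi_k$ on $\mathbb R^{n+m}$ with
$$\psi_k(\eta)\le R|\eta|,\qquad \psi_{k+1}(\lambda,0)\ge\varepsilon|\lambda|,\qquad \psi_k(G_k^\top\lambda)\le\hat\rho\,\psi_{k+1}(\lambda,0),\tag{10}$$
for fixed constants $R,\varepsilon>0$ and $\hat\rho\ge0$. Then there is an ILF with any rate $\rho>\hat\rho$. If $\psi_k$ depends only on $\zeta_0,\dots,\zeta_k$, the ILF can be chosen preview-free.

*Proof.* I. *Contractive sets:* By enlarging $\hat\rho$, assume $0<\hat\rho<\rho$. Choose $\varepsilon_0\in(0,\varepsilon]$ with $\varepsilon_0\max_{\mathcal Z}\|\partial_xf\|\le\hat\rho\varepsilon$, and replace $\psi_0(\lambda,\lambda')$ by $\varepsilon_0|\lambda|$. Then (10) still holds, and $\psi_k(\lambda,0)\ge\varepsilon_0|\lambda|$ for all $k\ge0$.

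Let $\mathcal C_k^\zeta$ be the compact convex set with support function $\psi_k$. Let $\mathcal S^\zeta_k$ be its projection onto the state space, and let $N_k^\zeta$ be the norm with unit ball $\mathcal S_k^\zeta$. Comparing support functions gives
$$|e|/R\le N^\zeta_k(e)\le|e|/\varepsilon_0,\qquad G_k\mathcal C^\zeta_k\subseteq\hat\rho\,\mathcal S^\zeta_{k+1}.\tag{11}$$

II. *Removing the history:* Let $\mathcal I(\zeta)$ be the set of pairs $(\vartheta,k)$, where $\vartheta$ is a plan with $(\vartheta_k,\vartheta_{k+1},\dots)=\zeta$. In the preview-free case, require only $\vartheta_k=\zeta_0$. This set contains $(\zeta,0)$. Define
$$W(e,\zeta)=\inf_{(\vartheta,k)\in\mathcal I(\zeta)}N_k^\vartheta(e).$$
The function $W$ obeys the norm bounds in (11) and is $1/\varepsilon_0$-Lipschitz in $e$.

Fix $\beta>1$ with $\beta\hat\rho<\rho$. For $e\ne0$, choose a pair with $s:=N_k^\vartheta(e)<\beta W(e,\zeta)$, and then $\tilde u$ with $(e,\tilde u)\in s\,\mathcal C_k^\vartheta$. Set $\kappa(z_0+e,\zeta)=v_0+\tilde u$ and $\kappa(z_0,\zeta)=v_0$. Then $|(e,\tilde u)|\le Rs\le R\beta W(e,\zeta)$.

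The space of norms on $\mathbb R^n$ is separable, so a countable subset of $\mathcal I(\zeta)$ gives the same infimum for all $e$. Taking the first admissible pair and the shortest $\tilde u$ makes $\kappa$ Borel in $x$. In the preview-free case, all these choices depend only on $e$ and $\zeta_0$.

III. *Contraction:* The sequence $\vartheta'=(\vartheta_0,\dots,\vartheta_{k-1},\zeta_0,\zeta_1,\dots)$ is a plan. In both cases $\mathcal C_k^{\vartheta'}=\mathcal C_k^\vartheta$ and $(\vartheta',k+1)\in\mathcal I(\zeta^+)$. By (11) and the remainder bound in (4), the next undisturbed error $e^+$ satisfies
$$W(e^+,\zeta^+)\le\hat\rho s+\frac{MR^2s^2}{2\varepsilon_0}.$$
This is at most $\rho W(e,\zeta)$ whenever $W(e,\zeta)$ is below a fixed positive constant. Hence $V(x,\zeta)=W(x-z_0,\zeta)^2$ is the required ILF. $\square$

*Proof of Theorem 1.* The seminorms constructed below depend only on the law of $\delta_0,\dots,\delta_k$. For a preview-free controller, this law depends only on $\zeta_0,\dots,\zeta_k$. It therefore suffices to verify (10). Fix a plan and a unit vector $\lambda$.

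I. *Chance tubes:* The event $\Omega_k=\{|\delta_j|\le r\text{ for all }j\le k\}$ has probability at least $p^{k+1}$. Define
$$\psi_k(\eta)=\operatorname*{ess\,sup}_{\Omega_k}|\eta^\top\delta_k|\le r|\eta| .$$
For each $\epsilon>0$ and a suitable sign, the event
$$\Omega_k\cap\{\pm\lambda^\top G_k\delta_k>\psi_k(G_k^\top\lambda)-\epsilon\}$$
has positive probability and is determined at time $k$. The conditional probabilities of $\{\pm\lambda^\top d_k\ge\gamma\sigma\}$ and $\{|\delta_{k+1}|\le r\}$ sum to more than one. All three events therefore occur together with positive probability.

Using (4) and letting $\epsilon\to0$ gives
$$\psi_{k+1}(\lambda,0)\ge\psi_k(G_k^\top\lambda)+g,\qquad g=\gamma\sigma-Mr^2/2 .\tag{12}$$
Since $g>0$ and $\psi_{k+1}(\lambda,0)\le r$, condition (10) holds with $R=r$, $\varepsilon=g$ and $\hat\rho=1-g/r$. This proves (a).

II. *Two independent copies:* Now suppose that the controller has a $2$-tube of radius $r$. Run an independent copy of the closed loop along the same plan, marked by primes. Define the Gini mean difference
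$$\psi_k(\eta)=\mathbb E|\eta^\top(\delta_k-\delta_k')|\le2r|\eta| .$$
Put $Y=\lambda^\top(G_k\delta_k+a_k)=\mathbb E_k[\lambda^\top e_{k+1}]$, $\Delta=Y-Y'$ and $D=\lambda^\top(d_k-d_k')$.

Conditionally on both pasts, $D$ has mean zero. By (3) and Jensen's inequality, its conditional absolute mean is at least $\mu$. The conditional mean of $|\Delta+D|$ is therefore at least
$$\max\{|\Delta|,\ \mu-|\Delta|\}=|\Delta|+(\mu-2|\Delta|)_+ .$$
This gives $\psi_{k+1}(\lambda,0)\ge\mu/2$. Since $\mathbb E|a_k|\le Mr^2/2$, it also gives
$$\psi_{k+1}(\lambda,0)\ge\psi_k(G_k^\top\lambda)-Mr^2+\tfrac\mu2\,\mathbb P[|\Delta|\le\mu/4].\tag{13}$$
Dropping the last term yields (10) with $R=2r$, $\varepsilon=\mu/2$ and $\hat\rho=1+2Mr^2/\mu$. This proves (c).

III. *The two copies come close:* Since $\mathbb EY^2\le r^2$, we have $\mathbb P[|Y|\le2r]\ge3/4$. Since $r\ge\mu$, the interval $[-2r,2r]$ splits into at most $\lceil16r/\mu\rceil\le17r/\mu$ cells of length at most $\mu/4$.

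The variables $Y$ and $Y'$ are independent and have the same law. By the Cauchy–Schwarz inequality, they lie in the same cell with probability at least $(3/4)^2\mu/(17r)$. The last term of (13) is thus at least $9\mu^2/(544r)\ge\mu^2/(61r)$.

Consequently $\psi_{k+1}(\lambda,0)\ge\psi_k(G_k^\top\lambda)+g$, now with $g=\mu^2/(61r)-Mr^2$. Under the hypothesis of (b) we have $g>0$, and (10) holds with $\hat\rho=1-g/(2r)$. $\square$

*Proof of Corollary 1.* The bounds (6) are the contrapositives of Theorem 1. If $\rho_*<1$, Proposition 1(a) gives $r_\infty\le C\sigma$. For the lower bounds, recall that $r_2\ge\mu$. Inequality (12) holds for every chance tube and gives $r_{\rm c}+Mr_{\rm c}^2/2\ge\gamma\sigma$. $\square$

*Proof of Theorem 2.*

I. *A linear response from any controller:* Take a controller with a $q$-tube of radius $r$, and fix a plan. Define
$$\xi_j=\big(\mathbb E_{j-1}[d_{j-1}d_{j-1}^\top]\big)^{-1}d_{j-1},\qquad j\ge1 .$$
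These are martingale differences, and $|\xi_j|\le C/\sigma$ by (3). Moreover, $\mathbb E[e_j\xi_j^\top]=I$, and $\mathbb E[d_k\xi_j^\top]=0$ for $k\ge j$. By (4),
$$\Phi_{k,j}=\mathbb E\big[(\delta_k,\ a_k/s)\,\xi_j^\top\big]$$
is a response of strength $s$, for every $s>0$.

For an integrable random vector $X$, duality gives
$$\Big(\sum_{j\le k}\|\mathbb E[X\xi_j^\top]\|_F^2\Big)^{1/2}=\sup\mathbb E[X^\top S],$$
where $S=\sum_{j\le k}P_j\xi_j$ and the supremum is over matrices with $\sum_j\|P_j\|_F^2=1$. By (1), $\mathbb P[\sigma|S|>t]\le Ce^{-ct^2}$. Hence $\mathbb E[|\delta_k||S|]\le Cr/\sigma$.

II. *Lower bounds:* For $q>2$, Hölder's inequality gives
$$\mathbb E[|a_k||S|]\le\|a_k\|_{q/2}\,\|S\|_{q/(q-2)}\le C_qr^2/\sigma .$$
For $q=2$, we have $\|a_k\|_1\le Cr^2$. Solving (4) for $a_k$ and using $r\ge\mu$ also gives $\|a_k\|_2\le Cr$. Splitting the expectation at $\sigma|S|=t$ yields
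$$\sigma\,\mathbb E[|a_k||S|]\le Ctr^2+Cr\,e^{-ct^2}.$$
With $t$ a sufficiently large multiple of $\sqrt{\log(1/\sigma)}$, this is at most $Cr^2\sqrt{\log(1/\sigma)}$.

Choose $s=r$ if $q>2$, and $s=r\log^{1/4}(1/\sigma)$ if $q=2$. Then $\sigma\Gamma(s)\le C_qs$, where we may take $C_q\ge1$. Since $\Gamma$ is nonincreasing, $\hat r\le C_qs$. This proves the lower bounds in (a).

III. *Finite memory:* For the upper bounds, put $r=2\hat r$, so that $\sigma\Gamma(r)<r$. Every plan then has a response with $\sum_j\|\Phi_{k,j}\|_F^2\le r^2/\sigma^2$ for all $k$. Let $T=\lceil1/r\rceil$ and $\alpha_i=(1-i/T)_+$. Replace $\Phi_{k,j}$ by
$$\alpha_{k-j}\Phi_{k,j}-\frac{\alpha_{k-j}-\alpha_{k-j+1}}{r}\,\big(0,\,0,\,\Phi^x_{k+1,j}\big).\tag{14}$$
Substitution shows that (7) still holds. The fraction in (14) lies in $[0,1]$, so the new response satisfies
$$\sum_j\|\Phi_{k,j}\|_F^2\le4r^2/\sigma^2,\qquad \Phi_{k,j}=0\ \text{ for }k-j\ge T.\tag{15}$$
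Set $\Phi_{k,j}=0$ also for $k<j$.

IV. *A stopped linear reference:* Split the indices $j\ge1$ into consecutive groups of size $T$, and put $\Lambda=\log(1/\sigma)$. For $j$ in a group $\mathcal J$, set $\chi_j=1$ if
$$\Big|\sum_{i\in\mathcal J,\ i<j}\chi_i\Phi_{k,i}d_{i-1}\Big|\le\Lambda r\quad\text{for all }k,$$
and set $\chi_j=0$ otherwise. At most $2T$ values of $k$ matter. Since $\chi_j$ is known at time $j-1$, the vectors $\chi_jd_{j-1}$ are martingale differences. Define
$$y_k=(\hat e_k,\hat u_k,\hat b_k)=\sum_{j\le k}\chi_j\Phi_{k,j}d_{j-1},\qquad \hat\delta_k=(\hat e_k,\hat u_k).$$
The controller can compute $y_k$ at time $k$, because past disturbances are determined by the measured states.

By (15), each summand has norm at most $2r$. Each group therefore contributes at most $(\Lambda+2)r$, and at most two groups contribute to $y_k$. Together with (1) and $T\le C/\sigma$, this gives
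$$|y_k|\le C\Lambda r,\qquad \|y_k\|_q\le C_qr,\qquad \mathbb P[\chi_j=0]\le CTe^{-c\Lambda^2}\le C_q\sigma^{q/2}.\tag{16}$$
By (7), $\hat e_{k+1}=G_k\hat\delta_k+r\hat b_k+\chi_{k+1}d_k$.

V. *Realizing the fictitious input:* Feed the signal $\tilde x_k=x_k-\hat e_k$ to the controller $\pi^\circ$ of Assumption 2. Let $\tilde u_k$ be its output, and apply
$$u_k=\tilde u_k+\hat u_k .$$
With $\eta_k=(\tilde x_k,\tilde u_k)-\zeta_k$, we have $\delta_k=\eta_k+\hat\delta_k$ and $\tilde x_0=z_0$. Moreover, $\tilde x_{k+1}=f(\tilde x_k,\tilde u_k)+w_k$, where
$$w_k=f(\zeta_k+\eta_k+\hat\delta_k)-f(\zeta_k+\eta_k)-G_k\hat\delta_k-r\hat b_k+(1-\chi_{k+1})d_k .$$
The first three terms together have norm at most $M(|\eta_k|+|\hat\delta_k|/2)|\hat\delta_k|$. Young's inequality gives
$$|w_k|\le\frac{1-\theta}{2K}|\eta_k|^2+C\,U_k,\qquad U_k=|y_k|^2+r^2+(1-\chi_{k+1})\sigma .$$

Let $Q_k=K\sum_{j<k}\theta^{k-1-j}|w_j|$. As long as all earlier $|w_j|$ are at most $\bar w$, estimate (5) yields
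$$|\eta_k|^2\le Q_k,\qquad Q_{k+1}=\theta Q_k+K|w_k|\le\tfrac{1+\theta}2Q_k+C\,U_k .\tag{17}$$
By (16), $U_k\le C(\Lambda^2r^2+\sigma)$, and this bound tends to zero with $\sigma$. By induction, $Q_k$ and $|w_k|$ obey bounds of the same form. For small $\sigma$, the condition $|w_k|\le\bar w$ therefore holds at all times, and $|\delta_k|\le C(\Lambda r+\sqrt\sigma)$.

Also by (16), $\|U_k\|_{q/2}\le C_qr^2$. Minkowski's inequality in (17) gives $\|Q_k\|_{q/2}\le C_qr^2$, so $\|\delta_k\|_q\le C_qr$. This proves (b) and the upper bounds in (a).

VI. *Chance tubes and hard tubes:* The controller $\pi^\circ$ alone has an $\infty$-tube of radius $\sqrt{K\sigma/(1-\theta)}$. With (6), this proves (c). $\square$

*Proof of Corollary 2.* The first row follows from Corollary 1 and Proposition 1(a). The third follows from (6), using $\pi^\circ$ for the upper bound.

For the second row, first consider an ILF with an arbitrary rate $\rho$. Start the undisturbed loop at time $j$ from $z_j+\epsilon b$, where $b$ is a basis vector. For each $k\ge j$ and sufficiently small $\epsilon$, we have $|\delta_k|\le C\rho^{k-j}\epsilon$. Along a diagonal subsequence $\epsilon\to0$, the quotients $\delta_k/\epsilon$ converge to a solution of the linearization. Taking these limits as columns gives a response with
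$$\Phi^b=0,\qquad\|\Phi_{k,j}\|_F\le C\rho^{k-j}.\tag{18}$$
For $\rho=1$ and $r\le1$, truncation by (14) leaves at most $\lceil1/r\rceil$ bounded terms for each $k$. Thus $\Gamma(r)\le Cr^{-1/2}$ and $\hat r\le C\sigma^{2/3}$. Theorem 2(b) gives both upper bounds, and (6) gives both lower bounds. $\square$

*Proof of Proposition 2.* Shifting the optimal solution and appending $(0,0)$ gives a feasible candidate. The optimal value therefore decreases by at least $\ell(\zeta_t)$ per step, and compactness of $\mathcal Z$ implies $\zeta_t\to0$. The sequence $\zeta$ is a plan that satisfies all constraints with margin $s$. The two tube bounds give the remaining claims. $\square$

### 3.5 Discussion

**Remark 1.** Under Assumptions 1 and 2, we always have $r_{\rm c}\asymp r_\infty$. Conditional chance constraints can therefore reduce the radius only by a constant factor. A moment tube can have smaller order than the hard tube only when $\rho_*=1$.

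**Remark 2.** The conditioning in Definition 1 is essential. In the setting of Proposition 1(b), apply the returning inputs only in every $P$-th block, with a uniformly random phase, and apply the planned inputs otherwise. Outside the correction blocks, $|\delta_k|\le C_P\sigma$. For $P\ge1/(1-p)$, this gives the unconditional bound $\mathbb P[|\delta_k|\le C_P\sigma]\ge p$, even when $\rho_*\ge1$.

**Remark 3.** Theorem 1 does not use the bound $|d|\le\sigma$. It does need excitation: a decoupled unstable state with neither input nor noise follows its plan exactly. Disturbances that vanish at some points, such as the parametric uncertainty in the example of Schlüter and Allgöwer (2019), are not covered.

**Remark 4.** Theorem 2 concerns orders and does not optimize constants. Its controller uses preview, and (8) is in general an infinite-dimensional problem. We do not know whether the logarithm for $q=2$ can be removed outside the cases of Corollary 2.

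## 4. Examples

**A scalar system.** Let $f(x,u)=ax+u_1u_2$ with $a\ne0$, and let $\mathcal Z=\{0\}$. Proposition 1(b) applies with $L_0=1$. The pair $V=x^2$, $\kappa=0$ has rate $|a|$, and (18) excludes smaller rates. All three rows of Corollary 2 therefore occur. The case $a=1$ shows that both threshold exponents, $1/2$ and $2/3$, are sharp.

**The unicycle.** Let
$$y^+=y+v\,o(\varphi),\qquad\varphi^+=\varphi+\omega,\qquad o(\varphi)=(\cos\varphi,\sin\varphi),$$
and let $\mathcal Z$ contain a rest point. Saturate $v$ smoothly away from $\mathcal Z$, so that $M$ is finite.

Consider the feedback that copies the planned speed and removes the heading error in one step. It makes $V=(|\Delta y|+b|\Delta\varphi|)^2$ an ILF with rate one, for any $b>\max_{\mathcal Z}|v|$. At rest, the linearization has an uncontrollable eigenvalue one, so $\rho_*=1$ by (18).

For $L_0=2$, a nonzero $\lambda=(\lambda_y,\lambda_\varphi)$ annihilates $\partial_{\mathbf u}F_2$ only if
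$$\lambda_\varphi=0,\qquad v_1=0,\qquad o(\varphi_0)=\pm o(\varphi_1)\perp\lambda_y .$$
The variation $(\mp\beta,\alpha,\beta,-\alpha)$ of $(v_0,\omega_0,v_1,\omega_1)$ then lies in the kernel. Its second variation is $2\alpha\beta\,\lambda_y^\top o'(\varphi_1)$, which takes both signs. Proposition 1(b) applies, and the second row of Corollary 2 holds uniformly over all plans, including those that stop and restart.

**Equilibria.** Here $\Gamma$ can be evaluated from the linearization $(A,B)$.

**Proposition 3.** Let $\mathcal Z=\{0\}$ and $f(0,0)=0$. Suppose that the uncontrollable part of $(A,B)$ has spectral radius one, and that its largest Jordan block on the unit circle has size $\nu$. Then
$$\hat r\asymp\sigma^{2\nu/(4\nu-1)} .$$

*Proof.* Put $T=\lceil r^{-1/\nu}\rceil$. By (8), it suffices to show that $\Gamma(r)\asymp T^{\nu-1/2}$ as $r\to0$.

I. *Lower bound:* There is a complex unit vector $\lambda$ with $\lambda^*A^lB=0$ and $|\lambda^*A^l|\asymp(l+1)^{\nu-1}$ for all $l\ge0$. Every response satisfies
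$$\lambda^*\Phi^x_{T,j}=\lambda^*A^{T-j}+r\sum_{i=j}^{T-1}\lambda^*A^{T-1-i}\Phi^b_{i,j}.$$
Taking the $\ell^2$ norm over $j$ gives $cT^{\nu-1/2}\le(1+CrT^\nu)\Gamma(r)\le C\,\Gamma(r)$.

II. *Upper bound:* Choose $K_0$ to stabilize the controllable part, and put $J=A+BK_0$. Let $\omega$ range over the distinct eigenvalues of $J$ on the unit circle. With $\tau=1-1/T$, define
$$\beta(z)=\prod_\omega\Big(\frac{1-\omega z}{1-\tau\omega z}\Big)^{\nu},$$
$$\Phi^x(z)=\beta(z)(I-zJ)^{-1},\qquad\Phi^u(z)=K_0\Phi^x(z),\qquad\Phi^b(z)=\frac{\beta(z)-1}{rz}\,I .$$
These functions extend analytically to the closed unit disc. Their Taylor coefficients are real and, indexed by $k-j$, satisfy (7).

On $|z|=1$, each fraction in $\beta$ differs from one by $T^{-1}|1-\tau\omega z|^{-1}\le1$. Also, $\|(I-zJ)^{-1}\|_F\le C\sum_\omega|1-\omega z|^{-\nu}$. Hence
$$\|\Phi^x(z)\|_F\le C\sum_\omega|1-\tau\omega z|^{-\nu},\qquad|\beta(z)-1|\le\frac CT\sum_\omega|1-\tau\omega z|^{-1}.$$
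For $1\le l\le\nu$, we have $\int_{-\pi}^\pi|1-\tau e^{i\phi}|^{-2l}d\phi\le CT^{2l-1}$. Parseval's identity now gives $\Gamma(r)^2\le C(T^{2\nu-1}+r^{-2}T^{-1})\le CT^{2\nu-1}$. $\square$

Every $\nu$ occurs. Consider the chain $x_1^+=x_1+u_1u_2$ and $x_i^+=x_i+x_{i-1}$ for $2\le i\le\nu$. It is controllable through the product $u_1u_2$, so Proposition 1(b) applies with $L_0=\nu$. Under Assumption 1, its smallest $q$-tubes for $2<q<\infty$ have the exponents $2/3,\,4/7,\,6/11,\dots$ for $\nu=1,2,3,\dots$. Its hard tube always has exponent $1/2$.

## 5. Conclusion

For smooth systems under centred noise that excites every direction, incremental stabilizability is necessary for small tubes. A conditional chance tube below $c\sigma^{1/2}$, or a root-mean-square tube below $c\sigma^{2/3}$, already yields a contracting ILF. Under square-root stabilizability, the linearization with one fictitious input determines the optimal order of the finite-moment tubes, up to a logarithmic factor for the second moment. The corresponding controllers give recursively feasible MPC with backoffs independent of the prediction horizon.
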